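# Privacy Amplification by Orthogonalization: Small-Signal Gains and Their Limits for DP-Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of DP-Muon treat orthogonalization as post-processing and charge the full privacy cost of the noisy gradients. We study how much of this cost can be saved on one matrix block when all iterates are released but the noisy gradients and momentum stay secret. Suppose the update is the exact polar factor, there is no momentum, and the clipped mean is much smaller than the noise in operator norm. For large square blocks, the Rényi divergence is then asymptotically $64/(9\pi^2)$ times its Gaussian value. The subsampled Rényi accountant may therefore use a noise multiplier enlarged by a factor tending to $3\pi/8$, and this factor is optimal.

With momentum $\beta$, we fix the Rényi order and budget and consider large square blocks with small, publicly scheduled lots. The relative saving is at least of order $(1-\beta)^2$ for arbitrary losses, uniformly in the horizon. For linear losses and long full-batch runs, its exact order is $1-\beta$. In full-batch runs, the saving vanishes when the lot size greatly exceeds the noise multiplier times the square root of the width. Finally, the smooth Newton–Schulz map saves nothing in exact arithmetic, but logarithmically many steps followed by a small random perturbation recover the exact-polar guarantees up to a small increase in $\delta$.

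## 1 Introduction

Differentially private (DP) training usually certifies a sequence of clipped, noisy gradients and then appeals to post-processing for the rest of the optimizer (Abadi et al., 2016; Mironov, 2017). This argument can be loose when information is discarded. Known examples include hidden iterates and mixing (Feldman et al., 2018; Balle et al., 2019), bounded-support Gaussian mechanisms (Hu et al., 2024), and noisy sign descent (Jin & Dai, 2025). The last is the closest precedent for our work. Its map acts on independently perturbed coordinates, which reduces the analysis to a composition of scalar mechanisms.

*Muon* (Jordan et al., 2024) discards the singular values of a momentum matrix. Kim & Fan (2026) introduced DP-Muon, showed that it is at least as private as its Gaussian transcript, and studied the heat-smoothing bias that fresh noise creates in the update. Later work keeps the standard accounting (Shanmugam et al., 2026; Gaponov et al., 2026). On the utility side, Xie (2026) showed that a large square polar step has $9\pi^2/64$ times the variance of a linear step with the same mean response. To our knowledge, neither a privacy gain from orthogonalization nor a limit on such a gain has been proved.

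This paper asks how far the privacy guarantee of Kim & Fan (2026) can be improved. Scalar arguments do not apply, because the polar map couples all entries. Momentum adds a second difficulty. The singular values discarded at one step remain in the buffer and affect later updates, and an adversarial loss can choose its next gradient to extract them.

**Our contributions.** All results concern one block with a secret buffer, and the first three concern exact polar updates. First, without momentum and for small signals, we determine the Rényi divergence for every matrix shape and obtain an asymptotically optimal subsampled accountant. Second, for large square blocks with small public lots, we prove a horizon-independent saving for every $\beta<1$ and every loss. Third, we give full-batch examples that limit the saving under heavy momentum and under large lots. Finally, we show that the smooth Newton–Schulz map is lossless, and that a small randomization restores amplification.

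**Organization.** Section 2 defines the model. Section 3 treats the case without momentum. Section 4 gives the guarantee with momentum and the two limiting examples. Section 5 treats finite Newton–Schulz iterations. Proofs appear in the appendices.

## 2 DP-Muon with a Secret Buffer

**Setting.** We consider one block $W\in\mathbb R^{m\times n}$ with $m\ge n$, and hold all other parameters fixed. DP-Muon clips per-example gradients to norm $C$, divides their sum by $B$, and adds Gaussian noise of standard deviation $\nu=\sigma C/B$. We measure gradients in units of $\nu$. The exact-polar algorithm is then

$$
M_t=\beta M_{t-1}+G_t+Z_t,\qquad O_t=\operatorname{Polar}(M_t),\qquad W_t=W_{t-1}-\eta_tO_t. \tag{1}
$$

Here $M_0=0$, $\beta\in[0,1)$, $G_t$ is the clipped mean, and the $Z_t$ are independent standard Gaussian matrices. Adding or removing one record changes $G_t$ by at most $1/\sigma$ in Frobenius norm.

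**What is released.** The adversary sees $W_{1:T}$. Since $W_0$ and the positive stepsizes are public, this is equivalent to seeing $O_{1:T}$. The factor $P_t=|M_t|:=(M_t^\top M_t)^{1/2}$ in $M_t=O_tP_t$ is not released.

**Measuring the saving.** Let $D_\alpha$ denote Rényi divergence of order $\alpha>1$. A *public schedule* fixes the lots in advance, with at most $B$ records per lot and at most $k$ appearances per record. Removing a record leaves the rest of the schedule unchanged. A *full-batch* run uses all records at every step, so $k=T$.

With $\mu^2=k/\sigma^2$, post-processing gives $D_\alpha\le\alpha\mu^2/2$. Define the relative saving

$$
\mathsf S:=1-\frac{2}{\alpha\mu^2}\sup D_\alpha\big(W_{1:T}(\mathcal D')\,\big\|\,W_{1:T}(\mathcal D)\big),
$$

where the supremum is over losses and ordered pairs of adjacent datasets. Let $\mathsf S^{\rm lin}\ge\mathsf S$ be the same quantity for losses linear in $W$.

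**Notation.** We write $R=(1+\alpha\mu)^2$, and $\operatorname{sym}$ and $\operatorname{skew}$ for the symmetric and antisymmetric parts of a matrix. The matrix $Z$ is always standard Gaussian. The letters $c,K$ denote positive absolute constants that may change between lines.

## 3 Exact Amplification without Momentum

Define

$$
\rho_{m,n}:=\frac{(\mathbb E\|Z\|_*)^2}{mn^2}<1.
$$

The quarter-circle law gives $\rho_{n,n}\to64/(9\pi^2)\approx0.7205$.

**Theorem 3.1** (Rényi divergence of a polar release). *Let $H,H'\in\mathbb R^{m\times n}$ be distinct and have operator norm at most $h$. For every $\alpha>1$,*

$$
\left|\frac{D_\alpha\big(\operatorname{Polar}(H'+Z)\,\|\,\operatorname{Polar}(H+Z)\big)}{\alpha\|H'-H\|_F^2/2}-\rho_{m,n}\right|
\le e_\alpha:=K\left(\frac{\alpha h}{\sqrt m}+\frac1m\right).
$$

The noise has operator norm of order $\sqrt m$, so $h/\sqrt m$ is a spectral signal-to-noise ratio. There is no assumption on the ranks of the inputs or on the direction of their difference.

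For integer $\alpha\ge2$, the usual accountant at Poisson sampling rate $\gamma$ charges

$$
\epsilon_{\rm RDP}(\alpha;\gamma,\sigma)=\frac1{\alpha-1}\log\sum_{j=0}^\alpha\binom\alpha j(1-\gamma)^{\alpha-j}\gamma^je^{j(j-1)/(2\sigma^2)}
$$

per step.

**Corollary 3.2** (An asymptotically optimal accountant). *Let $\beta=0$, use Poisson sampling, and suppose $\|G_t\|_{\rm op}\le h$ for every possible lot, where $h\ge1/\sigma$. For integer $\alpha\ge2$, the iterates satisfy Rényi DP with parameter*

$$
T\,\epsilon_{\rm RDP}\Big(\alpha;\gamma,\ \sigma/\sqrt{\rho_{m,n}+e_\alpha}\Big).
$$

*If $e_\alpha<\rho_{m,n}$, some linear loss has divergence at least the same expression with $-e_\alpha$ in place of $e_\alpha$.*

For datasets with at most $N$ records, the hypothesis holds with $h=N/\sigma$. It can also be enforced for any $h$ by projecting $G_t$ onto the operator-norm ball before adding noise. This projection does not increase sensitivity.

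For large square blocks with small signal, the noise standard deviation can thus be reduced by a fraction tending to $1-8/(3\pi)\approx15\%$. The number $1/\rho_{m,n}$ is exactly the one-step variance penalty found by Xie (2026). In this regime, correct accounting refunds the whole penalty. The proofs are in Appendix B.

## 4 Amplification with Momentum and Its Limits

Let $\Delta_t$ be the difference between the clipped means of two adjacent datasets at the same iterate, and set $\Delta_{T+1}=0$. Up to terms known to the adversary, the log-likelihood ratio of the Gaussian transcript is

$$
\sum_t\langle\Delta_t,M_t-\beta M_{t-1}\rangle=\sum_t\langle A_t,P_t\rangle,
\qquad A_t:=\operatorname{sym}\big(O_t^\top(\Delta_t-\beta\Delta_{t+1})\big). \tag{2}
$$

Any saving comes from uncertainty about this sum given $O_{1:T}$. Since $\Delta_{t+1}$ may depend on $O_t$, an adversarial loss can try to make $A_t$ vanish. On square blocks, clipping prevents it from sustaining this cancellation.

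**Theorem 4.1** (Amplification for every momentum). *There are absolute constants $c_0,K_0>0$ with the following property. Let $m=n$, use any public schedule, and suppose*

$$
n\ge K_0\log\frac2{1-\beta},\qquad \frac{\alpha B}{\sigma}\le c_0(1-\beta)\sqrt n.
$$

*Then, for every horizon $T$,*

$$
\mathsf S\ge\frac{c(1-\beta)^2}{R},\qquad \mathsf S^{\rm lin}\ge\frac{c(1-\beta)}{R}.
$$

The proof, in Appendix C, uses the heat smoothing that Kim & Fan (2026) treat as a source of bias. A weighted squared norm of $\operatorname{sym}(O^\top\Delta)$ turns out to be subharmonic in $M$. Fresh noise therefore keeps moving the record's contribution into the unreleased factor, whatever the loss.

**Theorem 4.2** (Limits on amplification). *For full-batch runs, the following hold.*

*(a) If $m\ge3$ and $T\ge(1-\beta)^{-2}$, then $\mathsf S\le\mathsf S^{\rm lin}\le KR^2(1-\beta)$.*

*(b) If $n\ge2$ and $B\ge2$, then for all $\beta$ and $T$,*

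$$
\mathsf S\le\mathsf S^{\rm lin}\le KR\,\frac{m\sigma^2+\alpha^2}{B^2}.
$$

The proof is in Appendix D.

**Dependence on momentum.** Under the hypotheses of Theorems 4.1 and 4.2(a), with $\alpha\mu$ bounded, we have $\mathsf S^{\rm lin}=\Theta(1-\beta)$. A full-batch run has $B/\sigma=B\mu/\sqrt T$. For a fixed dataset and budget, the small-signal condition therefore holds in every sufficiently long run.

**A threshold in lot size.** Consider full-batch runs on square blocks with $\beta=0$ and fixed $T$, $\sigma$ and integer $\alpha\ge2$. As $n\to\infty$, Corollary 3.2 and Theorem 4.2(b) give

$$
\mathsf S\longrightarrow
\begin{cases}
1-64/(9\pi^2),& B/\sqrt n\to0,\\
0,& B/\sqrt n\to\infty.
\end{cases}
$$

## 5 Finite Newton–Schulz Iterations

The smooth map $Q_{\kappa,q}$ of Kim & Fan (2026) divides its input $M$ by $(\gamma_{\rm ns}^2+\|M\|_F^2)^{1/2}$, where $\gamma_{\rm ns}>0$ is here measured in units of $\nu$. It then applies $x\mapsto xp_\kappa(x^2)$ to the singular values $q$ times, where

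$$
p_\kappa(\lambda)=\sum_{j=0}^\kappa\binom{2j}{j}4^{-j}(1-\lambda)^j,\qquad\kappa\ge1.
$$

**Proposition 5.1** (Losing and restoring amplification).

*(a) In exact arithmetic, the iterates produced with $Q_{\kappa,q}$ determine all noisy gradients. They have exactly the privacy of the Gaussian transcript.*

*(b) Suppose $\|G_t\|_F\le h$. Add independent $\mathcal N(0,\zeta^2)$ noise to every entry of every update direction, with $\zeta>0$. For $0<\delta'<1$, if*

$$
q\ge K\log\big(2+m+T+h+\gamma_{\rm ns}+1/\zeta+1/\delta'\big),
$$

*then the Newton–Schulz and exact-polar trajectories, both so perturbed, are within total variation distance $\delta'$.*

The privacy guarantees of Corollary 3.2 and Theorem 4.1 hold for the perturbed exact-polar run, by conditioning on the perturbations. Any resulting $(\varepsilon,\delta)$ guarantee gives $(\varepsilon,\delta+(1+e^\varepsilon)\delta')$ for the perturbed Newton–Schulz run. The proof is in Appendix E.

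## 6 Conclusion and Future Directions

The post-processing guarantee is exact for DP-Muon with the smooth Newton–Schulz map. For exact polar updates it can be improved when the signal is small, by an explicit optimal constant when there is no momentum. Heavy momentum and large lots each remove the worst-case gain in full-batch runs.

Several questions remain open. For arbitrary losses, our bounds leave a gap between $(1-\beta)^2$ and $1-\beta$. Theorem 4.1 covers neither rectangular blocks nor secret sampling. We have not optimized the absolute constants, so the results are not numerical certificates at practical widths.

## A The Conditional Law of the Unreleased Factors

We use two published inequalities.

- If $e^{-V}$ is a probability density on an open convex set and $\nabla^2V\succ0$, then $\operatorname{Var}\varphi\le\mathbb E\langle\nabla\varphi,(\nabla^2V)^{-1}\nabla\varphi\rangle$ (Brascamp & Lieb, 1976).
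- A centered log-concave real random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck & Eldan, 2015).

### A.1 Polar coordinates

Divide the Jacobian of the singular value decomposition by that of the spectral decomposition. In the coordinates $M=OP$, this gives

$$
dM\propto J(P)\,dO\,dP,\qquad J(P)=\prod_is_i^{m-n}\prod_{i<j}(s_i+s_j).
$$

Here $dO$ is the uniform measure on matrices with orthonormal columns, and the $s_i$ are the eigenvalues of $P\succ0$. For symmetric $A$, write $\|A\|_P^2=\operatorname{tr}(APAP)$.

**Lemma A.1** (Curvature of the Jacobian). *The form $\mathcal H_P[E]=-\nabla^2\log J(P)[E,E]$ is nonnegative, and*

$$
\mathcal H_P[E]\ge\frac{m-2}{4\|P\|_{\rm op}^2}\|E\|_F^2.
$$

*If $m=n$, then $\mathcal H_P[PAP]\le2n\|A\|_P^2$.*

*Proof.* The product over $i<j$ is the determinant of $\Omega\mapsto P\Omega+\Omega P$ on antisymmetric matrices. This operator is linear in $P$. For diagonal $P$, differentiating the log-determinants twice gives

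$$
\mathcal H_P[E]=(m-n)\sum_{i,j}\frac{E_{ij}^2}{s_is_j}
+\sum_{i<j}\frac{(E_{ii}+E_{jj})^2}{(s_i+s_j)^2}
+\sum_{i\ne j}\sum_{l\ne i,j}\frac{E_{ij}^2}{(s_i+s_l)(s_j+s_l)}.
$$

The numerators in the last two sums total $(n-2)\|E\|_F^2+(\operatorname{tr}E)^2$, which proves the lower bound. The same two sums are at most $2n\sum_{i,j}E_{ij}^2/(s_is_j)$, which proves the upper bound. □

### A.2 From conditional variance to Rényi divergence

Fix a public schedule and adjacent datasets. Their clipped means $G_t$ and $G_t+\Delta_t$ are functions of $O_{1:t-1}$. There are deterministic $\mu_t$ with $\|\Delta_t\|_F\le\mu_t$ and $\sum_t\mu_t^2\le\mu^2$.

Let $\mathbb P_u$ be the law of (1) driven by $G_t+u\Delta_t$, and let $p_u$ be the density of $O=O_{1:T}$ under this law. Given $O$, the factors $P_{1:T}$ have density proportional to $e^{-V}$, where

$$
V=\frac12\sum_t\|Z_t\|_F^2-\sum_t\log J(P_t),\qquad
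Z_t=O_tP_t-\beta O_{t-1}P_{t-1}-G_t-u\Delta_t. \tag{3}
$$

Conditioning on $O$ fixes every $G_t$ and $\Delta_t$, so $Z_{1:T}$ is an injective affine function of $P_{1:T}$. By Lemma A.1, the conditional law is log-concave for every loss. The Brascamp–Lieb inequality gives, for $O$-measurable matrices $U_t$,

$$
\operatorname{Var}_u\Big(\sum_t\langle U_t,Z_t\rangle\Bigm|O\Big)\le\sum_t\|U_t\|_F^2. \tag{4}
$$

Define

$$
v_u(O)=\operatorname{Var}_u\Big(\sum_t\langle A_t,P_t\rangle\Bigm|O\Big),\qquad
x(O)=\mu^2-\sum_t\|\Delta_t\|_F^2+v_\alpha(O).
$$

By (2) and (4), both lie in $[0,\mu^2]$. The quantity $\mathbb E_uv_u$ is the Fisher information removed by orthogonalization. Fisher information was used as a leakage measure by Hannun et al. (2021); the next lemma converts it to Rényi divergence in our setting.

**Lemma A.2.** *We have*

$$
\frac{\mathbb E_\alpha x}{2R\mu^2}\le1-\frac{2D_\alpha(p_1\|p_0)}{\alpha\mu^2}\le\frac{R\,\mathbb E_\alpha x}{\mu^2}.
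$$

*Proof.* Given $O$, changing $u$ exponentially tilts the log-concave variable (2). Hence

$$
\partial_u^2\log p_u=v_u-\sum_t\|\Delta_t\|_F^2,\qquad |\partial_uv_u|\le2v_u^{3/2}.
$$

Either $v_u$ vanishes identically, or $v_u^{-1/2}$ is $1$-Lipschitz and at least $1/\mu$. In both cases, $v_\alpha/R\le v_u\le Rv_\alpha$ for $u\in[0,\alpha]$.

Put $\lambda=\alpha(\alpha-1)/2$. Linear extrapolation of $\log p_u$ from $u=0,1$ to $u=\alpha$ has error $\lambda\,\partial_u^2\log p_u$ at an intermediate point. Therefore

$$
p_1^\alpha p_0^{1-\alpha}=p_\alpha e^{\lambda(\mu^2-x')},\qquad x/R\le x'\le Rx.
$$

Integrating gives $(\alpha-1)D_\alpha=\lambda\mu^2+\log\mathbb E_\alpha e^{-\lambda x'}$. Jensen's inequality proves the upper bound. For the lower bound, $\lambda x/R\le1/2$ implies $e^{-\lambda x'}\le1-\lambda x/(2R)$. □

## B Proofs for Amplification without Momentum

Put $\theta=\alpha h/\sqrt m$ and $\Delta=H'-H$. The ratio in Theorem 3.1 lies in $[0,1]$. By enlarging $K$, we may therefore assume that $\theta$ and $1/m$ are below a small absolute constant.

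### B.1 The density of the polar factor

Let $\bar s=\mathbb E\|Z\|_*/n$, so that $\bar s^2=m\rho_{m,n}$. For symmetric $S$, let $\Lambda(S)=\log\mathbb Ee^{\langle S,|Z|\rangle}$. The density of $\operatorname{Polar}(H+Z)$ is

$$
p_H(O)=e^{U_H(O)-\|H\|_F^2/2},\qquad U_H(O)=\Lambda(\operatorname{sym}(O^\top H)).
$$

We have $\nabla\Lambda(0)=\bar sI$, and Lemma A.1 with Brascamp–Lieb gives $0\preceq\nabla^2\Lambda\preceq I$. We claim that

$$
\|\nabla\Lambda(S)-\bar sI\|_{\rm op}\le3\|S\|_{\rm op}. \tag{5}
$$

By equivariance under conjugation, we may take $S$ diagonal, and then $\nabla\Lambda(S)-\bar sI=\operatorname{diag}(d_i)$. Since $\nabla\Lambda$ is $1$-Lipschitz, $\sum_id_i^2\le\|S\|_F^2$, so some $|d_j|\le\|S\|_{\rm op}$. Swapping $S_{ii}$ and $S_{jj}$ swaps $d_i$ and $d_j$, so $|d_i-d_j|\le|S_{ii}-S_{jj}|$. This proves (5).

The Euclidean gradient of $U_H$ is $H\nabla\Lambda(\operatorname{sym}(O^\top H))$. Fix $u\in[0,\alpha]$ and set $U=(1-u)U_H+uU_{H'}$. On $\{\|O\|_{\rm op}\le1\}$,

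$$
\|\nabla U\|_{\rm op}\le8\theta m,\qquad \nabla U\text{ is }2\theta m\text{-Lipschitz in Frobenius norm}. \tag{6}
$$

Let $\Psi=U_{H'}-U_H$, $S=\operatorname{sym}(O^\top H)$ and $S'=\operatorname{sym}(O^\top H')$. The gradient of $\Psi-\bar s\langle\Delta,O\rangle$ is

$$
\Delta\big(\nabla\Lambda(S')-\bar sI\big)+H\big(\nabla\Lambda(S')-\nabla\Lambda(S)\big), \tag{7}
$$

and its Frobenius norm is at most $4h\|\Delta\|_F$.

### B.2 Variance under the tilted law

The space of polar factors is a single $SO(m)$-orbit when $m>n$, and has two orbits when $m=n$. We use integration by parts on the group, a method also used by Meckes (2008) and Collins et al. (2009).

**Lemma B.1.** *On each orbit, under the probability measure proportional to $e^UdO$,*

$$
\operatorname{Var}\Psi=\big(\rho_{m,n}+O(\theta+1/m)\big)\|\Delta\|_F^2.
$$

*Proof.* The Bakry–Émery criterion says that $\mathrm{Ric}-\operatorname{Hess}U\succeq aI$ implies a Poincaré inequality with constant $1/a$. In the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$ (Anderson et al., 2010, Section 4.4 and Appendix F). By (6), the second derivative of $U(e^{t\Omega}O)$ is at most $10\theta m\|\Omega\|_F^2$. Lifting the measure to $SO(m)$ gives

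$$
\operatorname{Var}\varphi\le\frac{16}{m}\mathbb E\|\nabla\varphi\|_F^2. \tag{8}
$$

Let $(\Omega_a)$ be an orthonormal basis of the antisymmetric $m\times m$ matrices, and let $\partial_a$ differentiate along $e^{t\Omega_a}O$. Set $\mathcal L=\sum_a\partial_a^2$ and

$$
\Gamma(\varphi,\psi)=\sum_a\partial_a\varphi\,\partial_a\psi
=\big\langle\operatorname{skew}(\nabla\varphi\,O^\top),\nabla\psi\,O^\top\big\rangle.
$$

Invariance of $dO$ and (6) give

$$
\mathbb E[\mathcal L\varphi+\Gamma(\varphi,U)]=0,\qquad
|\Gamma(\varphi,U)|\le8\theta m\|\nabla\varphi\|_*. \tag{9}
$$

Let $E=\Delta/\|\Delta\|_F$, $f=\langle E,O\rangle$ and $g=\operatorname{tr}((O^\top E)^2)$. The identity $\sum_a\Omega_aX\Omega_a=\frac12(X^\top-(\operatorname{tr}X)I)$ yields

$$
\mathcal Lf=-\tfrac{m-1}2f,\qquad \mathcal Lg=1-f^2-(m-1)g,\qquad \Gamma(f,f)=\tfrac12(1-g).
$$

Since $\|\nabla f\|_*\le\sqrt m$, (9) gives $|\mathbb Ef|\le K\theta\sqrt m$. Hence $\mathbb Ef^2\le K(\theta^2m+1/m)$ by (8). Since $\|\nabla g\|_*=2\|EO^\top E\|_*\le2$, another use of (9) gives $|\mathbb Eg|\le K(\theta+1/m)$.

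Applying (9) to $(f-\mathbb Ef)^2$ gives

$$
(m-1)\operatorname{Var}f=1-\mathbb Eg+2\operatorname{Cov}\big(f,\Gamma(f,U)\big).
$$

By (6) and $\|EX^\top\|_*\le\|X\|_F$, the function $\Gamma(f,U)$ is $18\theta m$-Lipschitz. By (8), the covariance is therefore $O(\theta)$, and $m\operatorname{Var}f=1+O(\theta+1/m)$.

Finally, (7) and (8) show that $\Psi-\bar s\langle\Delta,O\rangle$ has standard deviation at most $16\theta\|\Delta\|_F$. Since $\bar s^2=m\rho_{m,n}$, the claim follows. □

### B.3 The sign of the determinant

For square blocks, we must also bound the information in the choice of orbit.

**Lemma B.2.** *If $m=n$, then $d(H)=\mathbb E\operatorname{sign}\det(H+Z)$ satisfies $|d(H)|\le(K\|H\|_{\rm op}/\sqrt n)^{n/3}$.*

*Proof.* Run a matrix Brownian motion from $H$ to $M=H+Z$ over unit time. Let $\mathcal E$ be the event that it never becomes singular. At the first singular time, choose a unit left null vector $w$ and multiply the remaining path by $I-2ww^\top$. This preserves the law and reverses the sign of the final determinant. Since $\mathbb E\det M=\det H$, we obtain

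$$
|d(H)|=\mathbb P(\mathcal E),\qquad |\det H|=\mathbb E\big[|\det M|\,\mathbf 1_{\mathcal E}\big].
$$

Write $|\det M|$ as the product of the distances of each column from the span of the earlier ones. Conditionally on those earlier columns, the $j$th distance stochastically dominates $\chi_{n-j+1}$. Thus $\mathbb E|\det M|^{-1/2}\le K^nn^{-n/4}$. Hölder's inequality gives

$$
\mathbb P(\mathcal E)\le|\det H|^{1/3}\big(\mathbb E|\det M|^{-1/2}\big)^{2/3},
$$

which proves the claim. □

### B.4 Proofs of the main statements

*Proof of Theorem 3.1.* For each orbit $j$, let

$$
\psi_j(u)=\log\int_jp_H^{1-u}p_{H'}^u\,dO.
$$

Then $\psi_j''(u)$ is the variance in Lemma B.1, and $e^{\psi_j(0)}$ and $e^{\psi_j(1)}$ are the probabilities of the orbit under the two laws. Extrapolating from $0,1$ to $\alpha$ and summing over orbits gives

$$
D_\alpha(p_{H'}\|p_H)=D_\alpha^{\rm orb}+\frac\alpha2\big(\rho_{m,n}+O(\theta+1/m)\big)\|\Delta\|_F^2.
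$$

Here $D_\alpha^{\rm orb}$ is the divergence between the orbit labels, which is zero when $m>n$.

When $m=n$, Lemma B.2 gives $|d|\le4^{-n}$ on the operator-norm ball of radius $h+1$. Differentiating the Gaussian density bounds the second derivative of $d$ in any Frobenius-unit direction by $\sqrt2$. Taylor's theorem with step $2^{-n}$ then gives $\|\nabla d\|_F\le3\cdot2^{-n}$ on the ball of radius $h$.

The label probabilities are $(1\pm d)/2$, so their log-ratios are at most $\varepsilon_0=K2^{-n}\|\Delta\|_F$ in absolute value. Such a bound implies $D_\alpha^{\rm orb}\le\alpha\varepsilon_0^2/2$ (Bun & Steinke, 2016). This is absorbed by the error term. □

*Proof of Corollary 3.2.* Steinke (2022) proves the following. Suppose a mechanism is $(j,\epsilon_j)$-Rényi DP under add/remove adjacency for all integers $2\le j\le\alpha$. Then its Poisson-subsampled version has Rényi parameter at most

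$$
\frac1{\alpha-1}\log\sum_{j=0}^\alpha\binom\alpha j(1-\gamma)^{\alpha-j}\gamma^je^{(j-1)\epsilon_j},\qquad \epsilon_0=\epsilon_1=0.
$$

Theorem 3.1 allows $\epsilon_j=j(\rho_{m,n}+e_\alpha)/(2\sigma^2)$. Since $\beta=0$, no secret state passes between steps, and adaptive composition proves the upper bound.

For the lower bound, compare the empty dataset with a single record whose gradient is constant and has norm $C$. The steps are independent, with laws $p_0$ and $(1-\gamma)p_0+\gamma p_\Delta$, where $\|\Delta\|_F=1/\sigma$. Expand the $\alpha$th moment of the likelihood ratio binomially and apply the lower estimate of Theorem 3.1 to each term. □

## C Proof of Amplification with Momentum

### C.1 A subharmonic function

Let $m=n$. For a fixed matrix $\Delta$, define

$$
\Phi(M)=\tfrac12\big(|M^\top|\,\Delta\,|M|+M\Delta^\top M\big),\qquad F(M)=\langle\Delta,\Phi(M)\rangle,
$$

$$
y(M)=\|M^\top\Delta\|_F^2+\|\Delta M^\top\|_F^2,\qquad
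w(M)=\frac{\|M\|_F^2-\|M\|_{\rm op}^2}{\|M\|_{\rm op}^4}.
$$

In the singular bases of $M$, we have $y(M)=\sum_{i,j}\Delta_{ij}^2(s_i^2+s_j^2)$. If $M=OP$ and $S=\operatorname{sym}(O^\top\Delta)$, then

$$
\Phi(M)=OPSP,\qquad F(M)=\|S\|_P^2\le y(M)/2. \tag{10}
$$

**Lemma C.1** (Drift and increments). *Fix $X$, and let $Y=\mathbb Ey(X+Z)=y(X)+2n\|\Delta\|_F^2$. Then:*

*(a) $\mathbb EF(X+Z)-F(X)\ge\frac18\int_0^1\mathbb E\big[(wy)(X+\sqrt sZ)\big]\,ds$;*

*(b) $\mathbb E\|\Phi(X+Z)-\Phi(X)\|_F^2\le KnY$;*

*(c) if $\|G\|_F\le\sqrt n$, then $\|\Phi(X)-\Phi(X-G)\|_F\le K\|G\|_F\sqrt Y$.*

*Proof.* For (a), replace $|M|$ and $|M^\top|$ in $F$ by

$$
P=(M^\top M+\eta^2I)^{1/2},\qquad L=(MM^\top+\eta^2I)^{1/2},
$$

and call the resulting smooth function $F_\eta$. Work at $M=\operatorname{diag}(s_i)$, and put $r_i=(s_i^2+\eta^2)^{1/2}$ and $U_{ij}=e_ie_j^\top+e_je_i^\top$. Differentiating $P^2$ and $L^2$ with respect to $M_{ij}$ gives

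$$
\partial_{ij}P=\frac{s_i}{r_i+r_j}U_{ij},\qquad \partial_{ij}L=\frac{s_j}{r_i+r_j}U_{ij}.
$$

Let $\operatorname{Lap}$ denote the entrywise Laplacian. Since $\operatorname{Lap}(P^2)=\operatorname{Lap}(L^2)=2nI$, we get $\operatorname{Lap}P=\operatorname{Lap}L=\operatorname{diag}(\lambda_i)$, where

$$
\lambda_i=\frac1{r_i}\Big(n-\frac{s_i^2}{r_i^2}-\sum_{j\ne i}\frac{s_i^2+s_j^2}{(r_i+r_j)^2}\Big)\ge\sum_{j\ne i}\frac{2r_j}{(r_i+r_j)^2}.
$$

With $c_{ij}=2s_is_j/(r_i+r_j)^2\le1/2$, the product rule gives

$$
\operatorname{Lap}F_\eta=\frac12\sum_{i,j}\Delta_{ij}^2(\lambda_ir_j+r_i\lambda_j)
+\sum_{i,j}c_{ij}\Delta_{ii}\Delta_{jj}
+\sum_{i,j}c_{ij}\Delta_{ij}\Delta_{ji}+\|\Delta\|_F^2.
$$

The matrix $(c_{ij})$ is positive semidefinite, because $(r_i+r_j)^{-2}=\int_0^\infty te^{-tr_i}e^{-tr_j}\,dt$. So the second sum is nonnegative. The third is at least $-\|\Delta\|_F^2/2$. Hence $\operatorname{Lap}F_\eta\ge0$, and

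$$
\liminf_{\eta\to0}\operatorname{Lap}F_\eta
\ge\frac12\cdot\frac{\|M\|_*-\|M\|_{\rm op}}{2\|M\|_{\rm op}^2}\cdot\frac{y(M)}{\|M\|_{\rm op}}
\ge\frac{w(M)y(M)}4.
$$

The heat equation gives $\mathbb EF_\eta(X+Z)-F_\eta(X)=\frac12\int_0^1\mathbb E\operatorname{Lap}F_\eta(X+\sqrt sZ)\,ds$. Fatou's lemma now proves (a).

For (b) and (c), let $\omega$ be the largest operator norm among $M'-M$, $|M'|-|M|$ and $|M'^\top|-|M^\top|$. Changing one factor at a time gives

$$
\|\Phi(M')-\Phi(M)\|_F\le\omega\big(\sqrt{y(M)}+\sqrt{y(M')}\big)
\le\omega\big(2\sqrt{y(M)}+\sqrt2\,\omega\|\Delta\|_F\big). \tag{11}
$$

The map $M\mapsto|M|$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki & Yamagami, 1981). With (11), this proves (c).

The same Lipschitz bound, Gaussian concentration and a $1/4$-net of the sphere show that the operator norm of $|X+Z|-\mathbb E|X+Z|$ has $L^4$ norm at most $K\sqrt n$. Moreover,

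$$
|X|\preceq\mathbb E|X+Z|\preceq(X^\top X+nI)^{1/2}\preceq|X|+\sqrt n\,I.
$$

The first inequality follows from $\operatorname{Lap}P\succeq0$, and the second from operator concavity of the square root. The same bounds hold for transposes. Thus $\mathbb E\omega^4\le Kn^2$ for $M=X$ and $M'=X+Z$, and (11) proves (b). □

### C.2 Proof of Theorem 4.1

Work under $\mathbb P_\alpha$ and put $b=1-\beta$. If $\mathbb E\sum_t\|\Delta_t\|_F^2<\mu^2/2$, then $\mathbb Ex\ge\mu^2/2$ and Lemma A.2 already gives the claim. We therefore assume the opposite. It suffices to prove $\mathbb Ev_\alpha\ge cb^2\mu^2$, and $\mathbb Ev_\alpha\ge cb\mu^2$ for linear losses.

Let $\Phi_t,F_t,y_t$ be the functions above with $\Delta=\Delta_t$. Define

$$
Y_t=\mathbb Ey_t(M_t),\qquad \mathcal A=\sum_t\mathbb E\|A_t\|_{P_t}^2,\qquad \tau_t=\sum_{j=0}^{t-1}\beta^{2j}\in[1,1/b].
$$

Since $\Delta_t$ is chosen before $Z_t$ is drawn,

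$$
Y_t\ge2n\,\mathbb E\|\Delta_t\|_F^2,\qquad \sum_tY_t\ge n\mu^2. \tag{12}
$$

**Step 1: a conditional Cramér–Rao bound.** Condition on $O$, and set $S_t=\operatorname{sym}(O_t^\top\Delta_t)$. On the product of positive-definite cones, consider the vector field $\xi_t=P_tS_tP_t$. For $V$ in (3), let $\phi_\xi=\langle\nabla V,\xi\rangle-\operatorname{div}\xi$. Integration by parts and direct differentiation give, respectively,

$$
\mathbb E[\varphi\,\phi_\xi\mid O]=\mathbb E[\partial_\xi\varphi\mid O],\qquad
\partial_\xi\phi_\xi=\nabla^2V[\xi,\xi]+\operatorname{tr}((D\xi)^2)+\phi_{\xi'},
$$

where $\xi'=D\xi[\xi]$ has components $2P_tS_tP_tS_tP_t$.

There are no boundary terms. Along both fields, the derivatives of $\log\det P_t$ and $\log J(P_t)$ are polynomially bounded. So is $\nabla^2V[\xi,\xi]$, by Lemma A.1. Smooth cutoffs in $\log\det P_t$ and $\|P_t\|_F$ can therefore be removed by dominated convergence.

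Take $\varphi$ to be $1$, then the sum in (2), and then $\phi_\xi$. Since $\mathbb E\phi_{\xi'}=0$, Cauchy–Schwarz gives

$$
\mathcal N^2\le\mathcal J\,\mathbb Ev_\alpha,\qquad
\mathcal N:=\sum_t\mathbb E\langle A_t,\xi_t\rangle,\qquad
\mathcal J:=\mathbb E\big[\nabla^2V[\xi,\xi]+\operatorname{tr}((D\xi)^2)\big]. \tag{13}
$$

**Step 2: a lower bound on $\mathcal N$.** We have

$$
2\langle A_t,\xi_t\rangle=\|A_t\|_{P_t}^2+\|S_t\|_{P_t}^2-\|S_t-A_t\|_{P_t}^2.
$$

By (10), the last two squared norms equal $F_t(M_t)$ and $F_{t+1}(\beta M_t)$. Shifting the index gives

$$
2\mathcal N=\mathcal A+\sum_t\mathbb E\big[F_t(M_t)-F_t(\beta M_{t-1})\big]. \tag{14}
$$

Let $X_t=M_t-Z_t$ be the pre-noise momentum. Each driving term satisfies

$$
\|G_t+\alpha\Delta_t\|_F\le2\alpha B/\sigma\le2c_0b\sqrt n.
$$

Fix $s\in[1/2,1]$ and let $M=X_t+\sqrt sZ_t$. This is the sum of a centered Gaussian matrix with entry variance in $[\tau_t/2,\tau_t]$ and a matrix of Frobenius norm at most $2c_0\sqrt n$. Outside an event of probability $Ke^{-cn}$, Gaussian norm bounds give

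$$
\|M\|_{\rm op}\le4\sqrt{n\tau_t},\qquad \|M\|_F\ge n\sqrt{\tau_t}/2,\qquad w(M)\ge c/\tau_t. \tag{15}
$$

By Cauchy–Schwarz, the exceptional event contributes at most $K(n\tau_t)^{j/2}e^{-cn}$ to $\mathbb E\|M\|_{\rm op}^j$ for $j=2,4$. Also, $\mathbb Ey_t(M)\ge Y_t/2$ and $y_t(M)\le2\mu_t^2\|M\|_{\rm op}^2$. Applying Lemma C.1(a) conditionally on $M_{1:t-1}$ gives

$$
\mathbb E[F_t(M_t)-F_t(X_t)]\ge cY_t/\tau_t-Kn\mu_t^2e^{-cn}.
$$

Lemma C.1(c), together with $\|\Delta\|_F^2\le Y/(2n)$, gives

$$
\mathbb E|F_t(X_t)-F_t(\beta M_{t-1})|\le Kc_0bY_t\le Kc_0Y_t/\tau_t.
$$

Choose $c_0$ small and $K_0$ large. By (12), both errors are absorbed when we sum in (14), and

$$
\mathcal N\ge c\sum_t\frac{Y_t}{\tau_t}+\frac{\mathcal A}2. \tag{16}
$$

**Step 3: an upper bound on $\mathcal J$.** Let $k_i$ be the eigenvalues of $P_t^{1/2}S_tP_t^{1/2}$. The $t$th block of $D\xi$ has eigenvalues $k_i+k_j$ for $i\le j$. The trace of its square is thus at most $2(n+1)\|S_t\|_{P_t}^2$. By Lemma A.1 and (10),

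$$
\mathcal J\le\sum_t\mathbb E\|O_t\xi_t-\beta O_{t-1}\xi_{t-1}\|_F^2+Kn\sum_tY_t,
$$

where terms with index $0$ vanish. The definition of $A_{t-1}$ gives the identity

$$
O_t\xi_t-\beta O_{t-1}\xi_{t-1}
=\Phi_t(M_t)-\Phi_t(\beta M_{t-1})-\beta M_{t-1}A_{t-1}P_{t-1}.
$$

By Lemma C.1(b) and (c), the difference of the first two terms has second moment at most $KnY_t$. For the last term, use $\|M_tA_tP_t\|_F^2\le\|P_t\|_{\rm op}^2\|A_t\|_{P_t}^2$ and $\|A_t\|_F\le\mu_t+\mu_{t+1}$. Splitting according to (15) with $s=1$ gives

$$
\sum_t\mathbb E\|M_tA_tP_t\|_F^2\le\frac{16n}b\mathcal A+\frac{Kn^2\mu^2}{b^2}e^{-cn}.
$$

By (12) and the assumption on $n$, the final term is at most $Kn\sum_tY_t$. Together with (16) and $\tau_t\le1/b$, this yields $\mathcal J\le Kn\mathcal N/b$.

**Step 4: conclusion.** By (13) and (16),

$$
\mathbb Ev_\alpha\ge\frac{cb}n\mathcal N\ge\frac{cb}n\sum_t\frac{Y_t}{\tau_t}.
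$$

By (12), this is at least $cb^2\mu^2$. For linear losses, $G_t$ and $\Delta_t$ are deterministic, so $Y_t\ge2n\tau_t\|\Delta_t\|_F^2$. The bound then improves to $cb\mu^2$. Lemma A.2 completes the proof. □

## D Proof of Theorem 4.2

Both examples use linear losses and a constant difference $\Delta_t=\Delta$ with $\|\Delta\|_F=1/\sigma$. Thus $x=v_\alpha$ in Lemma A.2. With $b=1-\beta$ and $S_t=\operatorname{sym}(O_t^\top\Delta)$, we have $A_t=bS_t$ for $t<T$ and $A_T=S_T$. Expectations are under $\mathbb P_\alpha$.

*Proof of (a).* Compare the empty dataset with a single record. Since $Tb^2\ge1$, the accumulated signal has norm at most $\alpha/(\sigma b)\le\alpha\mu$. Hence $\mathbb E\|P_t\|_{\rm op}^2\le KRm/b$.

Apply Brascamp–Lieb using only the Jacobian curvature in Lemma A.1:

$$
\mathbb Ev_\alpha\le\frac4{m-2}\sum_t\mathbb E\big[\|P_t\|_{\rm op}^2\|A_t\|_F^2\big]
\le\frac{KR}b\cdot\frac{Tb^2+1}{\sigma^2}\le KRb\mu^2.
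$$

Lemma A.2 gives the claim. □

*Proof of (b).* Let $E=e_1e_1^\top+e_2e_2^\top$. Take $B-1$ common records with gradient $CE/\sqrt2$. Give the additional record the gradient $C(e_1e_2^\top-e_2e_1^\top)/\sqrt2$. With $b_t=\sum_{j=0}^{t-1}\beta^j$, we can write

$$
M_t=a_tE+N_t,\qquad a_t=\frac{b_t(B-1)}{\sqrt2\,\sigma},\qquad
\mathbb E\|N_t\|_{\rm op}^2\le Kb_t^2\Big(m+\frac{\alpha^2}{\sigma^2}\Big).
$$

For $i=1,2$, subtract $P_te_i=O_t^\top M_te_i$ from $P_tO_t^\top e_i=M_t^\top e_i$. This gives

$$
(P_t+a_tI)(O_t^\top e_i-e_i)=N_t^\top e_i-O_t^\top N_te_i.
$$

Hence $\|O_t^\top e_i-e_i\|_2\le2\|N_t\|_{\rm op}/a_t$. It follows that $O_t^\top\Delta$ is within Frobenius distance $2\|N_t\|_{\rm op}/(\sigma a_t)$ of an antisymmetric matrix, and

$$
\mathbb E\|S_t\|_F^2\le\frac K{\sigma^2}\cdot\frac{m\sigma^2+\alpha^2}{B^2}.
$$

Up to an $O$-measurable constant, the sum in (2) equals $\sum_j\langle U_j,Z_j\rangle$, where $U_j=\sum_{t\ge j}\beta^{t-j}O_tA_t$. Each $U_j$ is a convex combination of the matrices $O_tS_t$ with deterministic weights. By (4),

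$$
\mathbb Ev_\alpha\le K\mu^2\,\frac{m\sigma^2+\alpha^2}{B^2}.
$$

Lemma A.2 gives the claim. □

## E Proof of Proposition 5.1

*Proof of (a).* The normalization has inverse $X\mapsto\gamma_{\rm ns}X/(1-\|X\|_F^2)^{1/2}$. The map $x\mapsto xp_\kappa(x^2)$ fixes $0$ and $1$ and has derivative

$$
(2\kappa+1)\binom{2\kappa}{\kappa}4^{-\kappa}(1-x^2)^\kappa.
$$

It is therefore a bijection of $[0,1]$, and $Q_{\kappa,q}$ is injective. The iterates determine every $M_t$, and hence every noisy gradient $M_t-\beta M_{t-1}$. □

*Proof of (b).* Couple the two runs using the same lots and privacy noises. Their buffers agree as long as their earlier iterates agree.

Consider step $t$ of the exact-polar run. If $s_{\min}(M_t)\le r$, some column lies within $\sqrt n\,r$ of the span of the others. Because of the fresh noise $Z_t$, this has probability at most $n^{3/2}r$. Also, $\mathbb E\|M_t\|_F\le T(h+m)$.

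Let $\Upsilon$ be the argument of the logarithm in the statement. By these two bounds and Markov's inequality, the smallest normalized singular value $x_0$ is at least $\Upsilon^{-K}$, except with probability $\delta'/(2T)$. The Newton–Schulz estimate of Kim & Oh (2026), also proved by Kim & Fan (2026), gives

$$
\|Q_{\kappa,q}(M_t)-\operatorname{Polar}(M_t)\|_{\rm op}
\le1-\sqrt{1-(1-x_0^2)^{(\kappa+1)^q}}\le e^{-2^qx_0^2}.
$$

The two perturbed directions can thus be coupled to agree except with probability $\sqrt n\,e^{-2^qx_0^2}/\zeta$. Under the stated condition on $q$, this is at most $\delta'/(2T)$. A union bound over the $T$ steps completes the proof. □
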